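\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uD}{\underline{D}}
\newcommand{\uG}{\underline{G}}
\newcommand{\uH}{\underline{H}}
\newcommand{\uK}{\underline{K}}
\newcommand{\uGam}{\underline{\Gamma}}
\newcommand{\uz}{\underline{z}}

\title{Using a three-term recurrence to sum Milton's series for a class of resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be an orthogonal projection and $P$ an isometry, and let the spectrum of
$P^\dagger QP$ lie in $[z^-,z^+]$, where $0\le z^-<z^+\le1$. Milton used subspace
substitution to expand $z[zI-P^\dagger QP]^{-1}$ in a series generated by two
reflections in a larger space, one of them not orthogonal. We give a short proof that
this expansion, with three misprints corrected, holds for every complex $z$ outside
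$[z^-,z^+]$, and that for real $z$ its rate of convergence is that of the standard
conjugate gradient bound. The terms obey a three-term recurrence, which both bounds
them and sums the series. No resolvent in the larger space and no complex analysis are
needed. We also find the exact truncation error, and show that for $z\notin[0,1]$ the
rate is at least as good as that of the Eyre--Milton series.
\end{abstract}

\noindent{\bf Keywords:} Resolvent, Subspace Substitution, Three-Term Recurrence,
Chebyshev Polynomials.

\medskip
\noindent{\bf MSC codes:} 47A10, 65B10, 65F10

\section{Introduction}

This paper concerns the expansion obtained by Milton \cite{M24} for the resolvent
\begin{equation}
R(z)=(zI-B)^{-1},\qquad B=P^\dagger QP,
\end{equation}
under the following assumptions:
\begin{itemize}
\item $Q$ is an orthogonal projection in a complex Hilbert space $\mathcal H$ of any
dimension (a real space is first complexified);
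\item $\Gamma$ is the orthogonal projection onto a closed subspace
$\mathcal E\ne\{0\}$, and $P:\mathcal E\to\mathcal H$ satisfies $P^\dagger P=I$ and
$PP^\dagger=\Gamma$;
\item the spectrum of $B$ lies in $[z^-,z^+]\subset[0,1]$, and $\delta=z^+-z^->0$.
\end{itemize}

The series is built from operators on
$\mathcal H\oplus\mathcal H\oplus\mathcal H$. Take
\begin{equation}
(s_1,s_2,s_3)=\delta^{-1/2}\bigl(i,\ \sqrt{z^+},\ \sqrt{1-z^-}\bigr),
\qquad\text{so that}\quad s_1^2+s_2^2+s_3^2=1,
\end{equation}
and set
\begin{equation}
\uQ=\bigl(s_js_kQ\bigr)_{j,k=1}^3,\qquad
\uGam=\begin{pmatrix}\Gamma&0&0\\0&I&0\\0&0&0\end{pmatrix},\qquad
\uG=\begin{pmatrix}I\\0\\0\end{pmatrix}.
\end{equation}
Both $\uQ$ and $\uGam$ are projections, but $\uQ$ is not orthogonal. The operator
to be iterated is the product of two reflections,
\begin{equation}
\uD=(I-2\uGam)\uK,\qquad \uK=2\uQ-I,\qquad\text{with}\quad \uD^{-1}=\uK(I-2\uGam).
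\end{equation}
The dependence on $z\notin[z^-,z^+]$ enters through
\begin{equation}\label{vH}
w=\sqrt{\frac{z-z^-}{z-z^+}},\qquad v=\frac{w-1}{w+1},\qquad
\uH=\frac{2}{1+w}\bigl(I-\uQ+\uQ/w\bigr).
\end{equation}
The radicand avoids $(-\infty,0]$ and $1$. We take the root with
$\operatorname{Re}w>0$, and then $0<|v|<1$. As in \cite{M24}, the rate of convergence
of a series $\sum v^nM_n$ means $|v|\limsup\|M_n\|^{1/n}$, so a smaller rate is
better.

\begin{theorem}
Under the above assumptions, for every complex $z\notin[z^-,z^+]$,
\begin{equation}\label{main}
\sum_{n=0}^\infty v^n\,\uH\,\uD^n\uG P
=\begin{pmatrix}zP\\-i\sqrt{z^+}\,QP\\0\end{pmatrix}R(z),
\end{equation}
with absolute convergence in operator norm. The series and its first row both have
rate of convergence $|v|$. For real $z$ this is the conjugate gradient rate
$(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the bound on the condition number
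of $zI-B$ furnished by $[z^-,z^+]$.
\end{theorem}

Because $(I-\Gamma Q/z)P=P(I-B/z)$, the first row of \eqref{main} says for $z\ne0$
that
\begin{equation}\label{milton}
[I-\Gamma Q/z]^{-1}h=\sum_{n=0}^\infty v^n\,\uG^\dagger\uH\,\uD^n\uG\,h,
\qquad h\in\mathcal E,
\end{equation}
the inverse being taken on $\mathcal E$. This is the expansion of
\cite[Section 5.2]{M24}, where the condition $h\in\mathcal E$ is carried over from
Section 5.1 of that paper.

Our formulas correct three misprints in \cite[Section 5.2]{M24}. There $s_1^2$ and
$s_2^2$ have the opposite signs, the factors of $\uD$ are in the opposite order, and
the factor $2/(1+w)$ contained in $\uH$ is repeated in front of the final sum. The
corrections can be checked at first order in $v$. As operators on $\mathcal H$, the
left and right sides of \eqref{milton} begin with
\[
I+(4v/\delta)\Gamma Q\qquad\text{and}\qquad I-4vs_1^2\Gamma Q-2v(I-\Gamma),
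\]
and these agree on $\mathcal E$ when $s_1^2=-1/\delta$. Reversing the factors of $\uD$
would replace $\Gamma Q$ by $Q\Gamma$ on the right, and the repeated factor would add
$-vI$.

\section{Earlier expansions and the idea of the proof}

In a two-phase composite $Q$ acts locally in real space and $\Gamma$ acts locally in
Fourier space, which is the basis of the numerical method of Moulinec and Suquet
\cite{MS}. Eyre and Milton \cite{EM} accelerated that method by rewriting the
equations in terms of a product of two reflections; see also \cite{MSM}. For
$z\notin[0,1]$ their series has rate $|u|$, where
\begin{equation}\label{u}
u=\frac{\sqrt\sigma-1}{\sqrt\sigma+1},\qquad \sigma=1-1/z.
\end{equation}

Milton's derivation of \eqref{milton}, which goes back to \cite{M16,M20}, has three
stages. An auxiliary three-dimensional problem is solved and substituted into the
original one, giving an equivalent problem in the larger space. The Eyre--Milton
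transformation is then applied to the resolvent of that problem. Finally, the radius of
convergence is deduced from the analyticity of the original resolvent in the disk
$|v|<1$. An indirect argument is used at this last stage because $\uD$ is not unitary.

A different series with the same rate is classical. Introduce the Hermitian operator
\begin{equation}\label{X}
X=\frac{2B-(z^++z^-)I}{\delta},\qquad \|X\|\le1 .
\end{equation}
The generating function of the Chebyshev polynomials $U_n$ of the second kind gives
\begin{equation}\label{cheb}
R(z)=\frac4\delta\sum_{n=0}^\infty v^{n+1}U_n(X),\qquad z\notin[z^-,z^+].
\end{equation}
Such expansions are reviewed in \cite{KPM}. The related Chebyshev semi-iteration
\cite{GV} has been applied to composites in \cite{MVZ} and to pairs of subspaces in
\cite{BC}. Formula \eqref{cheb} says nothing about the powers of $\uD$, so it does not
prove the theorem, and we shall not use it.

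It does suggest looking for a Chebyshev recurrence. So does the well known fact that
the powers of a product of two \emph{orthogonal} reflections compress to Chebyshev
polynomials. That fact belongs to the theory of two subspaces \cite{Ha} and is much
used in quantum algorithms; see \cite[Appendix C]{WLCL} for a recent account. The
observation added here is that the recurrence survives Milton's non-orthogonal
substitution. It acquires a constant forcing term, but its coefficient is the Hermitian
contraction $X$. This one identity replaces all three stages above.

\section{Proving the expansion}

We write $F_n=\uD^n\uG P$ for all integers $n$. These operators map $\mathcal E$ into
the larger space and do not depend on $z$.

\subsection{The recurrence}

Since $\Gamma QP=PB$ and $s_1^2B+s_2^2I=(z^+I-B)/\delta=(I-X)/2$, we have
\begin{equation}\label{key}
\uGam\,\uQ F_0=\begin{pmatrix}s_1^2PB\\ s_1s_2QP\\0\end{pmatrix}
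=\tfrac12F_0(I-X)-N,\qquad\text{where}\quad
N=s_2\begin{pmatrix}s_2P\\-s_1QP\\0\end{pmatrix}.
\end{equation}
By inspection $\uQ N=0$ and $\uGam N=N$, so $\uD N=N$. Also $\uGam F_0=F_0$, so
$F_{-1}=-\uK F_0$ and
\[
F_1+F_{-1}=-2\uGam\,\uK F_0=2F_0-4\uGam\,\uQ F_0=2F_0X+4N .
\]
Multiplying on the left by $\uD^n$ gives
\begin{equation}\label{rec}
F_{n+1}-2F_nX+F_{n-1}=4N .
\end{equation}

\subsection{Bounding the terms}

The operator $\Omega=X+i(I-X^2)^{1/2}$ is unitary and $\Omega+\Omega^{-1}=2X$. In terms
of $\Delta_n=F_n-F_{n-1}\Omega$ the recurrence reads
$\Delta_{n+1}=\Delta_n\Omega^{-1}+4N$. Hence, for $n\ge0$,
\[
\|F_n\|-\|F_{n-1}\|\le\|\Delta_n\|\le\|\Delta_0\|+4n\|N\|.
\]
Thus $\|F_n\|=O(n^2)$, and $Y=\sum_{n\ge0}v^nF_n$ converges absolutely.

\subsection{Summing the series}

Multiply \eqref{rec} by $v^{n+1}$ and sum over $n\ge0$ to get
\begin{equation}\label{gen}
Y\bigl[(1+v^2)I-2vX\bigr]=F_0-vF_{-1}+\frac{4v}{1-v}N
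=(I+v\uK)F_0+\frac{4v}{1-v}N .
\end{equation}
By \eqref{vH} we have $1-v=2/(1+w)$ and $I+v\uK=(1-v)(I-\uQ+w\uQ)$, so that
\begin{equation}\label{ids}
\uH(I+v\uK)=(1-v)^2I,\qquad \uH N=(1-v)N,\qquad
\frac{(1-v)^2}{4v}=\frac1{w^2-1}=\frac{z-z^+}{\delta}.
\end{equation}
In particular the bracket in \eqref{gen} equals
$(1-v)^2I+2v(I-X)=(4v/\delta)(zI-B)$. Multiplying \eqref{gen} on the left by
$\delta\uH/(4v)$ therefore gives
\begin{equation}\label{sum}
\uH Y(zI-B)=(z-z^+)F_0+\delta N=\begin{pmatrix}zP\\-i\sqrt{z^+}\,QP\\0\end{pmatrix},
\end{equation}
which is \eqref{main}.

\subsection{Reading off the rate}

The bound $\|F_n\|=O(n^2)$ shows that the rate is at most $|v|$. The first rows
$\uG^\dagger\uH F_n$ obey \eqref{rec} with the nonzero right side $4(1-v)s_2^2P$. They
cannot tend to zero, so the rate is exactly $|v|$, both for the first row and for the
whole series. For real $z$, the ratio of the largest to the smallest value of $|z-t|$
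on $z^-\le t\le z^+$ is $\kappa=\max\{w^2,w^{-2}\}$, and \eqref{vH} gives
$|v|=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This completes the proof of the theorem.\qed

\section{Some consequences}

Nothing in this section is needed for the theorem. The first two subsections answer
questions left open in \cite{M24}, and the third recovers the link with subspace
substitution.

\subsection{How large is the truncation error?}

By \eqref{main}, $zR(z)=\sum_{n\ge0}v^nA_n$ with $A_n=F_0^\dagger\uH F_n$. To identify
these terms, note that $\uH=(I-v\uK)/w$ by \eqref{ids}, and that
$F_0^\dagger\uK=-F_0^\dagger\uD$. Hence
\[
A_n=(C_n+vC_{n+1})/w,\qquad\text{where}\quad C_n=F_0^\dagger F_n .
\]
Here $C_0=I$ and $C_1=I+2B/\delta$, while \eqref{rec} gives
$C_{n+1}-2C_nX+C_{n-1}=4z^+I/\delta$. The polynomials defined by
\[
\Phi_n(\cos\theta)=\frac{1-\cos n\theta}{1-\cos\theta},\qquad
U_{n-1}(\cos\theta)=\frac{\sin n\theta}{\sin\theta}
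\]
satisfy $\Phi_0=0$, $\Phi_1=1$ and, by the addition formula for the cosine,
\[
\Phi_{n+1}-2x\Phi_n+\Phi_{n-1}=2,\qquad \Phi_{n+1}-\Phi_{n-1}=2(1+x)U_{n-1}.
\]
Since $2(I-X)+4B/\delta=4z^+I/\delta$, induction gives
\begin{equation}
C_n=I+(2/\delta)B\,\Phi_n(X).
\end{equation}
So each $A_n$ is a polynomial in $B$, and is Hermitian when $z$ is real.

For $m\ge1$ the tail of the series is $v^mF_0^\dagger\uH\,\uD^mY$. Applying
$v^mF_0^\dagger\uH\,\uD^m$ to the first equality in \eqref{gen} shows that the tail
equals
\[
v^m\Bigl[\frac{\delta}{4v}(A_m-vA_{m-1})+z^+I\Bigr]R(z).
\]
Now $A_m-vA_{m-1}=(1-v)^2C_m+(v/w)(C_{m+1}-C_{m-1})$. We arrive at the exact error
\begin{equation}\label{err}
zR(z)-\sum_{n=0}^{m-1}v^nA_n
=v^m\Bigl[zI+\frac{2(z-z^+)}{\delta}B\,\Phi_m(X)
+\frac1wB(I+X)U_{m-1}(X)\Bigr]R(z).
\end{equation}
The inequality $|\sin m\theta|\le m|\sin\theta|$ gives $|U_{m-1}|\le m$ and
$0\le\Phi_m\le m^2$ on $[-1,1]$. As $\|B\|\le1$, it follows that
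\begin{equation}
\Bigl\|zR(z)-\sum_{n=0}^{m-1}v^nA_n\Bigr\|
\le\frac{|z|+2m/|w|+2m^2|z-z^+|/\delta}{\operatorname{dist}(z,[z^-,z^+])}\,|v|^m .
\end{equation}
If $z^+$ belongs to the spectrum of $B$, then \eqref{err} and $\Phi_m(1)=m^2$ show that
the order $m^2|v|^m$ is attained. For real $z$ the standard bound on the relative
error of the conjugate gradient method, in the energy norm, is $2|v|^m$
\cite[Section 6.11]{Sa}. So the agreement between the two methods concerns the
exponential rate, and does not extend to the prefactor.

\subsection{Is the rate always as good as that of Eyre and Milton?}

Milton suspected that $|v|\le|u|$ for all $z\notin[0,1]$, which is the inequality
$\mu_4\le\mu_3$ of \cite{M24}. The case of real $\sigma>1$ is treated in
\cite[Section 6]{M16}. In general, the last identity in \eqref{ids} also gives
$(1+v)^2/(4v)=(z-z^-)/\delta$, and adding the moduli of the two identities yields
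\[
\rho:=\tfrac12\bigl(|v|+|v|^{-1}\bigr)=\frac{|z-z^-|+|z-z^+|}{\delta}>1 .
\]
For the interval $[0,1]$ the variable $v$ becomes $-u$. So by the triangle inequality
\[
\tfrac12\bigl(|u|+|u|^{-1}\bigr)=|z|+|z-1|\le\delta\rho+(1-\delta)\le\rho .
\]
Since $r+1/r$ decreases on $(0,1)$, we conclude that $|v|\le|u|$. The inequality is
strict unless $[z^-,z^+]=[0,1]$.

\subsection{What becomes of the problem in the larger space?}

Put $\uz=s_1^2z+s_2^2=(z^+-z)/\delta$. From \eqref{sum}, \eqref{key} and $\uQ N=0$ we
find
\[
[I-\uGam\,\uQ/\uz]\,\uH Y
=\bigl[(z-z^+)F_0+\delta N+\delta\,\uGam\,\uQ F_0\bigr]R(z)=F_0 .
\]
Thus the sum \eqref{main} solves the substituted problem from which Milton's derivation
starts.

That problem can be singular at a point off the cut. Suppose $z^->0$, and that some
$q\ne0$ has $Qq=q$ and $\Gamma q=0$. Then $(0,q,0)$ is an eigenvector of $\uGam\,\uQ$
with eigenvalue $s_2^2$, so $I-\uGam\,\uQ/\uz$ has no inverse at $z=0$. Our proof is
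unaffected, since it follows only the iterates of $F_0$.

\section{Conclusion}

The convergence, the sum and the rate of Milton's series all follow from the recurrence
\eqref{rec}. The non-unitary operator $\uD$ acts on the left of $F_n$, and the
recurrence trades it for the Hermitian contraction $X$ acting on the right, where the
spectral bounds can be used directly. The error formula \eqref{err} holds in exact
arithmetic and assumes that $[z^-,z^+]$ contains the whole spectrum of $B$. We have not
studied the effect of rounding errors on the iteration.

\begin{thebibliography}{99}

\bibitem{BC} Y. Bello-Cruz, \emph{On the sharp linear convergence rate of the
circumcentered--reflection method on subspaces}, arXiv:2606.07888 (2026).

\bibitem{EM} D. J. Eyre and G. W. Milton, \emph{A fast numerical scheme for computing
the response of composites using grid refinement}, Eur. Phys. J. Appl. Phys. 6 (1999),
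41--47.

\bibitem{GV} G. H. Golub and R. S. Varga, \emph{Chebyshev semi-iterative methods,
successive overrelaxation iterative methods, and second order Richardson iterative
methods, I and II}, Numer. Math. 3 (1961), 147--168.

\bibitem{Ha} P. R. Halmos, \emph{Two subspaces}, Trans. Amer. Math. Soc. 144 (1969),
381--389.

\bibitem{M16} G. W. Milton, \emph{Substitution of subspace collections with
nonorthogonal subspaces to accelerate Fast Fourier Transform methods applied to
conducting composites}, Chapter 8 of Extending the Theory of Composites to Other Areas
of Science, Milton--Patton Publishers, 2016; arXiv:2001.08289.

\bibitem{M20} G. W. Milton, \emph{A unifying perspective on linear continuum equations
prevalent in science. Part VI: rapidly converging series expansions for their
solution}, arXiv:2006.11388 (2020).

\bibitem{M24} G. W. Milton, \emph{Using subspace substitution to obtain rapidly
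convergent series expansions for a class of resolvents}, arXiv:2407.15751 (2024).

\bibitem{MVZ} N. Mishra, J. Vond\v{r}ejc and J. Zeman, \emph{A comparative study on
low-memory iterative solvers for FFT-based homogenization of periodic media},
arXiv:1508.02045 (2015).

\bibitem{MS} H. Moulinec and P. Suquet, \emph{A fast numerical method for computing the
linear and nonlinear mechanical properties of composites}, C. R. Acad. Sci. Paris
S\'er. II 318 (1994), 1417--1423.

\bibitem{MSM} H. Moulinec, P. Suquet and G. W. Milton, \emph{Convergence of iterative
methods based on Neumann series for composite materials: theory and practice},
arXiv:1711.05880 (2017).

\bibitem{Sa} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed.,
SIAM, 2003.

\bibitem{WLCL} Y. Wang, Y. Liang, H. Chen and J.-P. Liu, \emph{Optimal quantum
eigenvalue transformation via linear combinations of Hermitian matrices},
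arXiv:2607.25812 (2026).

\bibitem{KPM} A. Wei{\ss}e, G. Wellein, A. Alvermann and H. Fehske, \emph{The kernel
polynomial method}, Rev. Mod. Phys. 78 (2006), 275--306.

\end{thebibliography}
\end{document}
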